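# Online Learning with Frozen Coordinates: Minimax Regret of Stochastic Block Updates on Convex Sets

Claude

*Autonomous unpublished manuscript*

Stochastic block methods are meant to update a random fraction $p$ of the coordinates and leave the others unchanged. However, on a general convex set, online block methods restore feasibility by a projection, which may rewrite every coordinate. We determine the cost of keeping the unselected coordinates frozen while every decision stays feasible. We present a frozen block tracking (FBT) algorithm with regret $O(GD\sqrt{\kappa T/p})$ over $T$ rounds, where $G$ bounds the gradients, $D$ is the diameter, and $\kappa$ is the ratio of diameter to inradius. We prove a matching lower bound. With no bound on $\kappa$, the minimax regret in dimension $n$ grows like $GD\sqrt{T/p^n}$. We also show that the long-run cost comes from sharp edges and never from vertices. In particular, the factor $\kappa$ disappears asymptotically on all smooth, strictly convex, or planar bodies.

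## 1. Introduction

Block coordinate methods change only a few variables per iteration. This matters when the decision is a deployed model or a physical allocation, so that writing a coordinate is costly and each intermediate decision must be feasible.

Liu et al. [1] proposed SBAG, an online method on an arbitrary compact convex set that selects each coordinate independently at random. They motivate it by the principle that unselected coordinates keep their values. In SBAG itself, however, only the gradient is masked. The momentum term and the projection can both move unselected coordinates. Momentum can be switched off, but the projection cannot simply be dropped, since a convex set may have boundary points from which no single-coordinate move is feasible.

This raises a question: *what regret is possible in the setting of [1] if the unselected coordinates really are frozen?* With unrestricted writes, regret $O(GD\sqrt{T/p})$ is attainable on every set. With frozen coordinates, the answer depends on the shape of the set. Our contributions are the following.

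(i) We give an algorithm with regret at most $15GD\sqrt{\kappa T/p}$ on every convex body. For $p\le 1/2$ this is optimal up to a universal constant, already in dimension $O(\log\kappa)$ (Theorem 1).

(ii) Over all compact convex sets, the minimax regret is of order $GD\min\{T,\sqrt{T/p^n}\}$ (Theorem 2).

(iii) For each individual body we identify the geometric source of the cost. Let $\Gamma$ be the supremum, over faces, of sharpness times squared diameter. For small $p$, large $T$, and at least half of all orientations of the body, the minimax regret is $G\sqrt{\Gamma T/p}$ up to factors polynomial in $n$ (Theorem 3).

Section 2 reviews earlier work, and Section 3 fixes the problem. Section 4 describes the algorithm, and Section 5 proves the bounds. Section 6 evaluates them on examples, and Section 7 concludes.

## 2. Related Work

Nesterov [2] and Richtárik and Takáč [3] analyzed randomized block descent with separable constraints or regularizers. Wang and Banerjee [4] obtained $O(\sqrt T)$ regret in the separable online case. Lin et al. [5] treated random, cyclic, and greedy online rules for bounded iterates, with projection as the means of enforcing boundedness. SEGA [6] and SBAG [1] allow nonseparable sets, but apply a full proximal or projection step. For a fixed smooth objective, Necoara and Takáč [7] maintained feasibility under linear equality constraints, and Poirion et al. [8] studied random-subspace Frank–Wolfe steps on strongly convex sets.

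A different restriction on movement was studied by Chen et al. [9], who proved that a learner limited to $S$ switches has minimax regret $\Theta(T/\sqrt S)$. Our Theorem 2 is a random-time analogue of their result. In Theorems 1 and 3, the price of movement arises from the geometry of the set.

Several of our tools are borrowed. Shrinking a body to create room is used by Flaxman et al. [10]. Storing updates that cannot yet be applied resembles error feedback [11], and we bound the backlog by Kingman's queueing argument [12]. Building a regularizer from martingales follows Pisier [13] and Srebro et al. [14]. Repeating a loss over a block of rounds is a standard device in lower bounds for delayed prediction [15].

Compared with this literature, we require both frozen coordinates and feasibility on a general convex set. We know of no earlier regret bounds for that problem.

## 3. Preliminaries

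*3.1. The Online Optimization Problem.* The learner chooses $x_1\in\mathcal X\subset\mathbb R^n$. In round $t$, an opponent who knows $x_t$ and the past chooses a loss $f_t$. A random diagonal $0$–$1$ mask $M_t$ is then drawn. The learner observes $M_t$ and $d_t=M_t\nabla f_t(x_t)$, and chooses $x_{t+1}$ subject to

$$x_{t+1}\in\mathcal X,\qquad (I-M_t)(x_{t+1}-x_t)=0. \tag{1}$$

The regret and the minimax regret are

$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x),\qquad V_T(\mathcal X,p)=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \mathbb E R_T .$$

Both players may randomize. Norms are Euclidean, $B(z,\rho)$ is a closed ball, and $x^{(i)}$ is the $i$th coordinate of $x$.

*3.2. Relevant Definitions.* A convex body is a compact convex set with nonempty interior. A function $\Psi$ is $\sigma$-strongly convex if $\Psi-\frac\sigma2\|\cdot\|^2$ is convex.

**Definition 1.** A convex body of diameter $D$ and inradius $r$ has *aspect ratio* $\kappa=D/r\ge2$. Its *sharpness* at $y\in\mathcal X$ is

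$$k(y)=\max\Big\{1,\ \inf\big\{\|z-y\|/\rho:\ \rho>0,\ B(z,\rho)\subset\mathcal X\big\}\Big\}.$$

The function $k$ is upper semicontinuous, and $1\le k\le\kappa$. Inside an edge with dihedral angle $\alpha$, it equals $1/\sin(\alpha/2)$.

**Definition 2.** Let $F(y)$ be the face containing $y$ in its relative interior, so that $F(y)=\mathcal X$ at interior points. Put $\ell(y)=\operatorname{diam}F(y)$ and

$$\Gamma=\sup_{y\in\mathcal X}k(y)\ell(y)^2,\qquad k_*=\sup\{k(y):\ell(y)>0\}.$$

Extreme points have $\ell(y)=0$ and contribute to neither quantity. Interior points show that $\Gamma\ge D^2$.

**Definition 3.** Let

$$J=\sup\ \mathbb E\sum_i k(X_i)\|X_{i+1}-X_i\|^2,$$

where the supremum is over all $\mathcal X$-valued martingales of finite length.

We use standard facts about faces; see [16] for background. A probability measure on $\mathcal X$ with mean $y$ is supported on $F(y)$. A proper subface has smaller dimension, and $y\mapsto\dim F(y)$ is Borel measurable.

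## 4. FBT Algorithm and Assumptions

*4.1. Algorithm Design.* Suppose that $x\in B(z,\rho)\subset\mathcal X$. Overwriting any coordinates of $x$ by those of $z$ keeps $x$ in this ball. FBT therefore holds its decision inside a slowly moving ball and copies the selected coordinates from the center.

The ball follows a regularized leader. Given $\eta>0$ and a lower semicontinuous, $1$-strongly convex $\Psi:\mathcal X\to[0,H]$, let

$$y(\theta)=\operatorname*{argmin}_{y\in\mathcal X}\{\eta\langle\theta,y\rangle+\Psi(y)\}.$$

If $\Psi$ is $\sigma$-strongly convex on a convex subset of $\mathcal X$ containing $y(\theta)$ and $y(\theta')$, adding the two optimality inequalities gives

$$\|y(\theta)-y(\theta')\|\le(\eta/\sigma)\|\theta-\theta'\|. \tag{2}$$

Time is divided into epochs of $m=\lceil3/p\rceil$ rounds, and we set $b=4mG\le16G/p$. A *ball map* assigns to every $\theta\in\mathbb R^n$ a ball $B(z(\theta),\rho(\theta))\subset\mathcal X$ of positive radius such that

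$$\|\theta-\theta'\|\le b\quad\Longrightarrow\quad B\big(z(\theta),\rho(\theta)/2\big)\subset B\big(z(\theta'),\rho(\theta')\big). \tag{3}$$

Section 5 constructs ball maps with $z(\theta)$ close to $y(\theta)$. The algorithm stores a gradient sum $\theta_j$ and a lagging copy $\tilde\theta_j$.

> **Algorithm 1: FBT.**
>
> Set $\theta_1=\tilde\theta_1=0$ and $x_1=z(0)$. In each epoch $j=1,2,\dots$:
>
> (1) For $t=(j-1)m+1,\dots,jm$, set $x_{t+1}=x_t+M_t\big(z(\tilde\theta_j)-x_t\big)$.
>
> (2) Set $\theta_{j+1}=\theta_j+\xi_j$, where $\xi_j$ is the sum of $d_t/p$ over the epoch.
>
> (3) Test whether $\|x_{jm+1}-z(\tilde\theta_j)\|\le\rho(\tilde\theta_j)/2$.
>
> (4) If the test is passed, let $\tilde\theta_{j+1}$ be the point of $B(\tilde\theta_j,b)$ nearest to $\theta_{j+1}$. Otherwise set $\tilde\theta_{j+1}=\tilde\theta_j$.

*4.2. Assumptions.* The following hold throughout.

**Assumption 1.** Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

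**Assumption 2.** The set $\mathcal X$ is compact and convex, with diameter $D>0$. The learner knows $\mathcal X$, $G$, $p$, and $T$.

**Assumption 3.** The diagonal entries of $M_t$ are Bernoulli variables with mean $p\in(0,1]$. They are independent of each other and of everything chosen before $M_t$.

Clearly $V_T\le GDT$. If known rates $p_t\ge p_{\min}$ vary with time, as in [1], the learner can thin each mask to rate $p_{\min}$. Our upper bounds then hold with $p=p_{\min}$.

## 5. Convergence Analysis

We first establish five lemmas, beginning with the geometry.

**Lemma 1.** *Let $\mathcal X$ be a convex body.*

*(a) We have $\Gamma/4\le J\le\min\{k_*D^2,\ n\Gamma\}$.*

*(b) At each boundary point $y$, some convex combination $w$ of unit inner normals satisfies $0<\|w\|\le1/k(y)$.*

*Proof.* (a) Let $y,y'$ lie in the relative interior of the same face. Then $y=\lambda y'+(1-\lambda)y''$ for some $y''\in\mathcal X$ and $\lambda\in(0,1]$. The homothety $x\mapsto\lambda x+(1-\lambda)y''$ maps $\mathcal X$ into itself and $y'$ to $y$, so $k(y)\le k(y')$. By symmetry, $k$ is constant on the relative interior of each face. A one-step martingale from the midpoint of two nearly diametral points of that relative interior now gives $J\ge\Gamma/4$.

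A martingale in $\mathcal X$ cannot leave an extreme point, and its increments are orthogonal. Hence $J\le k_*D^2$.

Finally, $F(X_{i+1})\subset F(X_i)$ almost surely. Let $\tau_d$ be the first $i$ with $\dim F(X_i)\le d$, or the terminal time if there is none. The face is constant for $\tau_d\le i<\tau_{d-1}$. By optional stopping,

$$\mathbb E\sum_{\tau_d\le i<\tau_{d-1}}k(X_i)\|X_{i+1}-X_i\|^2=\mathbb E\big[k(X_{\tau_d})\|X_{\tau_{d-1}}-X_{\tau_d}\|^2\big]\le\Gamma .$$

Summing over $d=1,\dots,n$ gives $J\le n\Gamma$.

(b) Let $\mathcal N$ be the compact set of unit vectors $\nu$ with $\langle\nu,x-y\rangle\ge0$ on $\mathcal X$. Let $w$ be the point of least norm in its convex hull. Since $\mathcal X$ has an interior point, $w\ne0$.

We have $\langle\nu,w\rangle\ge\|w\|^2$ for all $\nu\in\mathcal N$. By the bipolar theorem, $B(w,\|w\|^2)$ lies in the closed cone generated by $\mathcal X-y$. The interior of that cone is the increasing union $\bigcup_{\lambda>0}\lambda(\operatorname{int}\mathcal X-y)$. By compactness, every $B(w,\rho)$ with $\rho<\|w\|^2$ lies in some $\lambda(\mathcal X-y)$. Letting $\rho\uparrow\|w\|^2$ and using $\|w\|\le1$ gives $k(y)\le1/\|w\|$. □

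The next two lemmas analyze the algorithm.

**Lemma 2.** *With any ball map, FBT satisfies (1), and $x_t\in B(z(\tilde\theta_j),\rho(\tilde\theta_j))$ throughout epoch $j$. Given the earlier epochs, each test is passed with probability at least $3/4$.*

*Proof.* Step (1) changes only selected coordinates and never increases the distance to the center. The ball changes only after a passed test, and then (3) places the decision in the new ball. The first claim follows by induction.

A coordinate stays unselected for a whole epoch with probability $(1-p)^m\le e^{-3}$. The conditional mean of $\|x_{jm+1}-z(\tilde\theta_j)\|^2$ is therefore at most $e^{-3}\rho(\tilde\theta_j)^2$. By Markov's inequality, the test fails with probability at most $4e^{-3}<1/4$. □

**Lemma 3.** *Let $m\ge1/p$ be any integer dividing $T$, and let $b=4mG$. Suppose that a learner forms $\theta_j$ and $\tilde\theta_j$ by steps (2) and (4), using tests that are passed with conditional probability at least $3/4$. If $\|x_t-y(\tilde\theta_j)\|\le\Delta$ throughout every epoch $j$, then*

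$$\mathbb ER_T\le\frac H\eta+GT(\Delta+4\eta b)+GD\sqrt{T/p}. \tag{4}$$

*Proof.* Put $g_t=\nabla f_t(x_t)$ and $\varepsilon_t=g_t-d_t/p$. The $\varepsilon_t$ are martingale differences with conditional second moments at most $G^2/p$. Write $\mathbb E_j$ for expectation given the epochs before $j$. Then

$$(\mathbb E_j\|\xi_j\|^2)^{1/2}\le mG+G\sqrt{m/p}\le b/2.$$

Let $Q_j=\|\theta_j-\tilde\theta_j\|$ and $\zeta_j=\|\xi_j\|-b\,\mathbf 1\{\text{test }j\text{ is passed}\}$. We have

$$Q_{j+1}\le\max\{Q_j+\zeta_j,0\},\qquad \mathbb E_j\zeta_j\le-b/4,\qquad \mathbb E_j\zeta_j^2\le5b^2/4.$$

Thus $\mathbb EQ_{j+1}^2\le\mathbb EQ_j^2-\frac b2\mathbb EQ_j+\frac54b^2$. Since $Q_1=0$, summation gives

$$\sum_{j\le T/m}\mathbb EQ_j\le\frac{5bT}{2m}. \tag{5}$$

Let $y_j=y(\theta_j)$, let $j(t)$ be the epoch of round $t$, and let $x^*$ be a best decision in hindsight. Fix $x_0\in\mathcal X$. By convexity,

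$$R_T\le\sum_t\langle g_t,x_t-y_{j(t)}\rangle+\sum_j\langle\xi_j,y_j-x^*\rangle+\sum_t\langle\varepsilon_t,y_{j(t)}-x_0\rangle+\Big\langle\sum_t\varepsilon_t,\ x_0-x^*\Big\rangle .$$

By (2), $\|x_t-y_{j(t)}\|\le\Delta+\eta Q_{j(t)}$. By (5), the first sum therefore has mean at most $GT(\Delta+\frac52\eta b)$.

The be-the-leader inequality [17] bounds the second sum by $H/\eta+\sum_j\langle\xi_j,y_j-y_{j+1}\rangle$. By (2), this is at most $H/\eta+\eta\sum_j\|\xi_j\|^2$, whose mean is at most $H/\eta+\eta bGT$.

The third sum has mean zero. The last term has mean at most $D\,\mathbb E\|\sum_t\varepsilon_t\|\le GD\sqrt{T/p}$. □

Only small balls fit near a sharp point, so the leader must slow down there. The next lemma constructs a regularizer that makes it do so.

**Lemma 4.** *For every convex body there are $\delta>0$ and a lower semicontinuous, $1$-strongly convex $\Psi:\mathcal X\to[0,2J]$ that is $k(y)$-strongly convex on $\mathcal X\cap B(y,\delta)$ for every $y\in\mathcal X$.*

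*Proof.* Let $L=\lfloor\log_2\kappa\rfloor$. For $0\le i\le L$, the set $Z_i=\{k\ge2^i\}$ is compact, and $Z_0=\mathcal X$. Let $Z_i^\delta$ be its closed $\delta$-neighborhood in $\mathcal X$. For $0\le j\le L$, define

$$W_j(y)=\max\ \mathbb E\Big[2^j\|X_{j+1}-y\|^2+\sum_{i=j+1}^L2^i\,\mathbf 1_{Z_i^\delta}(X_i)\|X_{i+1}-X_i\|^2\Big],$$

where the maximum is over $\mathcal X$-valued martingales $(X_{j+1},\dots,X_{L+1})$ with mean $y$.

Martingale laws of a given length on $\mathcal X$ form a convex, weakly compact set, on which the mean is continuous and linear. Also, $\mathbb E\|X_{j+1}-y\|^2=\mathbb E\|X_{j+1}\|^2-\|y\|^2$. So $W_j(y)+2^j\|y\|^2$ is the maximum of one fixed upper semicontinuous linear functional over the laws with mean $y$. It is therefore concave and upper semicontinuous in $y$. Hence $-W_j$ is lower semicontinuous and $2^{j+1}$-strongly convex.

On the laws of martingales $(X_0,\dots,X_{L+1})$, consider the functionals

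$$\mathbb E\sum_{i=0}^L2^i\,\mathbf 1_{Z_i^\delta}(X_i)\|X_{i+1}-X_i\|^2 .$$

They are upper semicontinuous. As $\delta\downarrow0$, they decrease pointwise to a limit that is at most $J$, because $2^i\mathbf 1_{Z_i}\le k$. Since $J>0$, compactness gives a $\delta>0$ for which the functional is everywhere below $2J$. For this $\delta$ we have $W_0\le2J$.

Set $\Psi=2J-\min_jW_j$. It takes values in $[0,2J]$, is lower semicontinuous, and is $2$-strongly convex.

The choice $X_{j+1}=y$ shows that $W_j\ge W_{j+1}$ on $Z_{j+1}^\delta$. The sets $Z_j^\delta$ are nested, so on $Z_j^\delta$ the function $\Psi$ coincides with $2J-\min_{i\ge j}W_i$, which is $2^{j+1}$-strongly convex. For $j=\lfloor\log_2k(y)\rfloor$, we have $\mathcal X\cap B(y,\delta)\subset Z_j^\delta$ and $2^{j+1}\ge k(y)$. □

All our lower bounds use one opponent. It pushes the learner toward a segment and repeatedly re-randomizes which end of the segment is better.

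**Lemma 5.** *Let $a,a'\in\mathcal X$ with $\ell=\|a-a'\|>0$, and put $s(x)=\langle a-a',\,x-(a+a')/2\rangle/\ell$. Let $h$ be affine, $1$-Lipschitz, nonnegative on $\mathcal X$, and zero at $a$ and $a'$. Let $\mu:\mathcal X\to\mathbb R$ be continuous.*

*Divide the rounds into consecutive phases $I_1,\dots,I_N$, where $M_1,\dots,M_{t-1}$ determine whether a phase starts at round $t$. Let $t_j=\min I_j$. Suppose that, for some $\beta\ge0$, every play obeying (1) satisfies*

$$\mathbb E\sum_j\sum_{t\in I_j}|s(x_t)-\mu(x_{t_j})|\le\mathbb E\sum_{t=1}^Th(x_t)+\beta. \tag{6}$$

*Then*

$$V_T\ge\frac{G\ell T}{6\sqrt{\mathbb EN}}-G\beta. \tag{7}$$

*In particular, if $\beta=0$ and $\mathbb EN\le2(1+T/\Lambda)$, then $V_T\ge\frac{G\ell}{12}\min\{T,\sqrt{\Lambda T}\}$.*

*Proof.* Draw independent uniform signs $\sigma_j$, independent of the masks, and use $f_t=\frac G2(h+\sigma_js)$ for $t\in I_j$. Given all the masks, $x_{t_j}$ is independent of $\sigma_j$. Hence $\mathbb E\sum_j\sigma_j|I_j|\mu(x_{t_j})=0$. By (6), the learner's expected total loss is at least $-G\beta/2$.

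The better of $a$ and $a'$ has total loss $-\frac{G\ell}4\big|\sum_j\sigma_j|I_j|\big|$. Khintchine's inequality [18] states that $\mathbb E|\sum_j\sigma_jc_j|\ge(\sum_jc_j^2/2)^{1/2}$ for real $c_j$. Applying it given the masks, and then the Cauchy–Schwarz and Jensen inequalities, we get

$$\mathbb E\Big|\sum_j\sigma_j|I_j|\Big|\ge\mathbb E\frac T{\sqrt{2N}}\ge\frac T{\sqrt{2\,\mathbb EN}} .$$

Since $4\sqrt2<6$, this proves (7). □

The proof remains valid if the learner is shown all of $f_t$ after round $t$. The lower bounds below are thus caused by restriction (1) alone.

**Theorem 1.** *(a) Every convex body of aspect ratio $\kappa$ satisfies*

$$V_T\le15\,GD\min\{T,\sqrt{\kappa T/p}\}.$$

*(b) There is a universal $c>0$ with the following property. For all $\kappa\ge54$ and $n\ge32\ln\kappa$, some convex body in $\mathbb R^n$ of diameter $D$ and aspect ratio at most $\kappa$ satisfies, for all $T$ and all $p\le1/2$,*

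$$V_T\ge c\,GD\min\{T,\sqrt{\kappa T/p}\}.$$

*Proof.* (a) For $T\le200\kappa/p$, the bound $V_T\le GDT$ suffices. Otherwise append zero losses until $m$ divides $T$, which increases $T$ by at most one percent. Let $B(o,r)\subset\mathcal X$, and take

$$\Psi(y)=\tfrac12\|y-o\|^2,\qquad\eta=\frac D{12G}\sqrt{\frac p{\kappa T}},\qquad\rho=2\eta b,\qquad z(\theta)=\Big(1-\frac\rho r\Big)y(\theta)+\frac\rho r\,o .$$

Here $\rho\le\frac83D/\sqrt{\kappa pT}<r$, so $B(z(\theta),\rho)\subset\mathcal X$ by convexity. By (2), changing $\theta$ by at most $b$ moves $z$ by at most $\rho/2$. This gives (3).

By Lemma 2, Lemma 3 applies with $H=D^2/2$ and $\Delta=(\kappa+1)\rho$. Since $\kappa\ge2$ and $b\le16G/p$,

$$\mathbb ER_T\le\frac{D^2}{2\eta}+\frac{80\kappa\eta G^2T}p+GD\sqrt{T/p}\le14\,GD\sqrt{\kappa T/p}.$$

Allowing for the appended rounds proves (a).

(b) Let $d=n-1$, $L=\lfloor\kappa/54\rfloor$, and $K=6L$. Define

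$$s(x)=\frac1{\sqrt d}\sum_{i\le d}x^{(i)},\qquad q(x)=\Big(\frac1d\sum_{i\le d}\big(\sqrt d\,x^{(i)}-s(x)\big)^2\Big)^{1/2},\qquad h(x)=x^{(n)} .$$

Thus $q(x)$ is the distance of the first $d$ coordinates from the diagonal of $\mathbb R^d$, and $\|x\|^2=s^2+q^2+h^2$. Consider the wedge

$$\mathcal X=\{x:\ |s(x)|\le1,\ \ Kq(x)\le h(x)\le1\}.$$

Its diameter is at most $3$, and it contains the ball of radius $1/(3K)$ about $(0,\dots,0,1/2)$. Its aspect ratio is therefore at most $9K\le\kappa$. We apply Lemma 5 to the edge $\{h=0\}$, which has length $2$. Below, only the first $d$ coordinates are counted.

*Case $p\le1/8$.* Let $\mu(x)$ be the lower median of the numbers $\sqrt d\,x^{(i)}$. Suppose that $x,x'\in\mathcal X$ differ in at most $d/4$ coordinates. Then at least $d/4$ of the numbers $\sqrt d\,x^{(i)}$ are at least $\mu(x')$, and at least $d/4$ are at most $\mu(x')$. Hence

$$|s(x)-\mu(x')|\le2q(x)\le2h(x)/K. \tag{8}$$

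Let a phase consist of $L$ windows of $\omega=\lfloor1/(8p)\rfloor$ rounds each. End the phase after the current round as soon as the masks of the current window have together selected more than $d/4$ coordinates.

Let $t$ be a round of the phase, in a window that starts at $\tau$. Then (8) applies to the pair $(x_t,x_\tau)$. If the phase continues past this window, it also applies to $(x_t,x_{\tau+\omega})$. In that case, averaging over $t$ gives

$$|\mu(x_{\tau+\omega})-\mu(x_\tau)|\le\frac4{K\omega}\sum_{t=\tau}^{\tau+\omega-1}h(x_t).$$

Consequently, for every $t\in I_j$,

$$|s(x_t)-\mu(x_{t_j})|\le\frac2Kh(x_t)+\frac4{K\omega}\sum_{t'\in I_j}h(x_{t'}).$$

Sum over the at most $L\omega$ rounds of $I_j$. Since $(2+4L)/K\le1$, condition (6) holds with $\beta=0$.

Each coordinate is selected in a given window with probability at most $1/8$. By Hoeffding's inequality, a window triggers the stopping rule with probability at most $e^{-d/32}$.

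*Case $1/8<p\le1/2$.* Take $\mu=s$ and $\omega=1$. A phase has $L$ rounds, but ends after any mask that selects more than $3d/4$ coordinates. Such a mask has probability at most $e^{-d/8}$.

Consecutive decisions $x,x'$ of one phase share at least $d/4$ coordinates. The triangle inequality on those coordinates gives

$$|s(x)-s(x')|\le2\big(q(x)+q(x')\big)\le2\big(h(x)+h(x')\big)/K.$$

Thus $|s(x_t)-s(x_{t_j})|\le\frac4K\sum_{t'\in I_j}h(x_{t'})$ for $t\in I_j$. Since $4L\le K$, condition (6) again holds with $\beta=0$.

*Counting phases.* In both cases $\omega\ge1/(16p)$ and $Le^{-d/32}\le1/2$. Along an infinite mask sequence the phases are independent, and each reaches length $L\omega$ with probability at least $1/2$. Hence $\mathbb EN\le2\lceil T/(L\omega)\rceil$. Lemma 5 applies with $\Lambda=L\omega\ge\kappa/(1728p)$. Rescaling the wedge to diameter $D$ completes the proof. □

In part (a), $y(\theta)$ is the Euclidean projection of $o-\eta\theta$ onto $\mathcal X$. So FBT needs one projection and $O(n)$ other expected operations per epoch of about $3/p$ rounds.

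We next drop the bound on the aspect ratio, as in the assumptions of [1].

**Theorem 2.** *With the supremum taken over compact convex $\mathcal X\subset\mathbb R^n$ of diameter $D$,*

$$\frac{GD}{12}\min\{T,\sqrt{T/p^n}\}\le\sup_{\mathcal X}V_T(\mathcal X,p)\le2GD\min\{T,\sqrt{T/p^n}\}.$$

*Proof.* Run projected gradient descent on the unbiased estimates $\hat g_t=p^{-n}\mathbf 1\{M_t=I\}d_t$. It moves only when $M_t=I$, so it obeys (1). Its regret on these estimates is at most $D^2/(2\eta)+\frac\eta2\sum_t\|\hat g_t\|^2$ [19]. For $\eta=(D/G)\sqrt{p^n/T}$, this has mean at most $GD\sqrt{T/p^n}$. As in Lemma 3, the estimation error adds at most the same amount.

For the lower bound, take a segment parallel to $(1,\dots,1)$. No move is possible unless $M_t=I$. Start a phase after each such mask, and apply Lemma 5 with $h=0$, $\mu=s$, and $\Lambda=p^{-n}$. □

The wedge in Theorem 1 has a long, sharp edge. The last theorem shows that faces of this kind are the only source of a long-run penalty, and that they produce one in at least half of all orientations.

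**Theorem 3.** *Let $\mathcal X\subset\mathbb R^n$ be any convex body.*

*(a) For every $p$,*

$$\limsup_{T\to\infty}\frac{V_T(\mathcal X,p)}{\sqrt T}\le48\,G\sqrt{\frac Jp}\le48\,G\sqrt{\frac{\min\{k_*D^2,\ n\Gamma\}}p}.$$

*(b) There is a set of orthogonal matrices $U$, of Haar measure at least $1/2$, such that for all $p\le1/(16n^{5/2}\kappa)$,*

$$\liminf_{T\to\infty}\frac{V_T(U\mathcal X,p)}{\sqrt T}\ge\frac G{70\,n^{5/4}}\sqrt{\frac\Gamma p}.$$

*Proof.* (a) Take $\Psi$ and $\delta$ from Lemma 4. For each $y\in\mathcal X$, choose a ball $B(o_y,r_y)\subset\mathcal X$ with $\|o_y-y\|<2k(y)r_y$. Then choose an open ball about $y$, of radius at most $\delta/2$, whose points $x$ satisfy $\|o_y-x\|\le2k(y)r_y$.

Finitely many of these open balls cover $\mathcal X$. Index them by $\alpha$, with data $y_\alpha,o_\alpha,r_\alpha$ and $k_\alpha=k(y_\alpha)$. Let $(\chi_\alpha)$ be a subordinate Lipschitz partition of unity, and put

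$$v(x)=\sum_\alpha\chi_\alpha(x)\frac{o_\alpha-x}{k_\alpha r_\alpha},\qquad\phi(x)=\sum_\alpha\frac{\chi_\alpha(x)}{k_\alpha}.$$

Then $\|v\|\le2$ and $0<\phi\le1$. Both maps are $A$-Lipschitz for some $A$ independent of $T$.

Let $0<\epsilon\le\min_\alpha k_\alpha r_\alpha$. Shrinking $B(o_\alpha,r_\alpha)$ toward $x\in\mathcal X$ by the factor $\epsilon/(k_\alpha r_\alpha)$ gives a ball in $\mathcal X$. Averaging these balls with weights $\chi_\alpha(x)$ shows that

$$B\big(x+\epsilon v(x),\ \epsilon\phi(x)\big)\subset\mathcal X.$$

Moreover, some $\alpha$ has $\chi_\alpha(x)>0$ and $1/k_\alpha\le\phi(x)$. For it, $B(x,\delta/2)\subset B(y_\alpha,\delta)$. Thus $\Psi$ is $1/\phi(x)$-strongly convex on $\mathcal X\cap B(x,\delta/2)$.

Now set $\eta=G^{-1}\sqrt{Jp/(128T)}$ and $\epsilon=4\eta b$. Take $T$ so large that $\epsilon\le\min_\alpha k_\alpha r_\alpha$, $\epsilon\le\delta$, and $2\epsilon A\le1$. With $y=y(\theta)$, define

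$$z(\theta)=y+\epsilon v(y),\qquad\rho(\theta)=\epsilon\phi(y).$$

To check (3), let $\|\theta-\theta'\|\le b$, and mark values at $\theta'$ by primes. Inequality (2) with $\sigma=1$ gives $\|y-y'\|\le\eta b\le\delta/2$. We may therefore apply it again with $\sigma=1/\phi(y)$, obtaining $\|y-y'\|\le\rho/4$. Hence

$$\|z-z'\|+|\rho-\rho'|\le(1+2\epsilon A)\rho/4\le\rho/2.$$

It follows that $\|z-z'\|+\rho/2\le\rho'$, which is (3).

Lemmas 2 and 3 apply with $H=2J$ and $\Delta=3\epsilon$. Since $D^2\le4J$ by Lemma 1,

$$\mathbb ER_T\le\frac{2J}\eta+\frac{256\eta G^2T}p+GD\sqrt{T/p}\le48\,G\sqrt{JT/p}.$$

Rounding $T$ up to a multiple of $m$ does not affect the limit. The second inequality of (a) is Lemma 1(a).

(b) First take diametral points $a,a'$, with $h=0$ and $\mu=s$, and start a phase after each nonzero mask. Then $\mathbb EN\le1+npT$. In every orientation, Lemma 5 gives

$$\liminf_{T\to\infty}V_T/\sqrt T\ge GD/(6\sqrt{np}). \tag{9}$$

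Choose $y$ with $k(y)\ell(y)^2\ge\Gamma/2$, and put $K=k(y)$. If $K=1$, then (9) suffices. Otherwise $n\ge2$ and $y$ is a boundary point.

Take $w=\sum_\alpha\lambda_\alpha\nu_\alpha$ from Lemma 1(b), and let $h(x)=\langle w,x-y\rangle/\|w\|$. On $\mathcal X$ we have $0\le h\le D$, and $h$ vanishes on $F(y)$. Since each $\langle\nu_\alpha,x-y\rangle$ is nonnegative on $\mathcal X$, all $x,x'\in\mathcal X$ satisfy

$$\sum_\alpha\lambda_\alpha|\langle\nu_\alpha,x-x'\rangle|\le\frac{h(x)+h(x')}K. \tag{10}$$

Rotating the body is equivalent to rotating the axes, so let $e_1,\dots,e_n$ be a uniformly random orthonormal basis. For a unit vector $\nu$, we use the standard bound $\mathbb P(|\langle\nu,e_i\rangle|\le\epsilon)\le\epsilon\sqrt n$.

Let $\gamma=1/(8n^{3/2})$. If $\sum_\alpha\lambda_\alpha|\langle\nu_\alpha,e_i\rangle|<\gamma$, then the indices with $|\langle\nu_\alpha,e_i\rangle|\le2\gamma$ carry weight at least $1/2$. By Markov's inequality, this has probability at most $4\gamma\sqrt n=1/(2n)$. With probability at least $1/2$ it occurs for no $i$. Fix such a basis. By (10), points $x,x'\in\mathcal X$ that differ in one coordinate satisfy

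$$\|x-x'\|\le\frac{h(x)+h(x')}{\gamma K}. \tag{11}$$

Apply Lemma 5 with diametral points $a,a'$ of $F(y)$ and $\mu=s$. Let $L=\lfloor\gamma K/(2np)\rfloor$. The condition on $p$ ensures that $L\ge1$, $L\ge\gamma K/(4np)$, and $(np)^2\le1/L$. Start a phase after every $L$th round and after every mask that selects two or more coordinates. Then $\mathbb EN\le1+2T/L$.

Each phase has at most $L$ rounds, and all its masks except the last select at most one coordinate. By (11),

$$\sum_j\sum_{t\in I_j}|s(x_t)-s(x_{t_j})|\le\frac L{\gamma K}\sum_{t:M_t\ne0}\big(h(x_t)+h(x_{t+1})\big)\le\frac L{\gamma K}\Big(D+2\sum_{t:M_t\ne0}h(x_t)\Big).$$

The last step holds because the differences $h(x_{t+1})-h(x_t)$ vanish when $M_t=0$, and so telescope.

Now $M_t$ is independent of $x_t$, and $\mathbb P(M_t\ne0)\le np$. Taking expectations proves (6) with $\beta=D/(2np)$, which does not depend on $T$. By (7),

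$$\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge\frac{G\ell(y)}6\sqrt{\frac L2}\ge\frac{G\ell(y)}{48\,n^{5/4}}\sqrt{\frac Kp}.$$

The choice of $y$ completes the proof. □

**Corollary 1.** *Suppose that a convex body is strictly convex, or planar, or has a unique supporting hyperplane at each boundary point. Then $\limsup_{T\to\infty}V_T/\sqrt T\le48\,GD/\sqrt p$, whatever its aspect ratio.*

*Proof.* In each case, a nonextreme point is either interior or has a single unit inner normal. By Lemma 1(b), $k_*=1$. □

## 6. Performance Evaluation

We evaluate the bounds analytically; no numerical experiments are reported. We begin with sets aligned with the axes, such as $\ell_q$ balls and group-norm balls.

**Proposition 1.** *If $\mathcal X$ is invariant under sign changes of individual coordinates, then $V_T=O\big(GD\sqrt{T\ln(2n)/p}\big)$ with a universal constant.*

*Proof.* Such a set contains every point that is coordinatewise no larger in absolute value than one of its points. Take $m=2\lceil\ln(8n)/p\rceil$, $\Psi=\frac12\|\cdot\|^2$, and $x_1=0$. Use the target $z=y(\tilde\theta_j)$ in epoch $j$, and modify FBT as follows.

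While some $i$ has $|x^{(i)}|>|z^{(i)}|$, overwrite only selected coordinates of that kind. Once there is none, overwrite all selected coordinates. The new point is dominated by $x$ in the first case and by $z$ in the second, so it is feasible.

The test is whether $x=z$. It is passed if every coordinate is selected in each half of the epoch, which has probability at least $1-2ne^{-pm/2}\ge3/4$. The target moves only when $x=z$, and then by at most $\eta b$. Lemma 3 thus applies with $\Delta=\eta b$.

For $T\ge m$, pad $T$ to a multiple of $m$ and take $\eta=D/(G\sqrt{mT})$. For $T<m$, use $V_T\le GDT$. □

Next consider a polytope in $\mathbb R^3$ with edge lengths $|e|$ and dihedral angles $\alpha_e$. Here

$$\Gamma=\max\Big\{D^2,\ \max_e\frac{|e|^2}{\sin(\alpha_e/2)}\Big\},$$

and the two parts of Theorem 3 agree up to absolute constants. For $K\ge1$, compare a needle-shaped and a flat octahedron:

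$$\mathcal X_{\rm needle}=\{|x^{(1)}|+K|x^{(2)}|+K|x^{(3)}|\le1\},\qquad\mathcal X_{\rm flat}=\{|x^{(1)}|+|x^{(2)}|+K|x^{(3)}|\le1\}.$$

Both have diameter $2$ and aspect ratio $\Theta(K)$. Every edge of the needle has sharpness at most $\sqrt2$. The equatorial edges of the flat body have length $\sqrt2$ and sharpness $\sqrt{1+K^2/2}$. For small $p$ and large $T$, Theorem 3, Proposition 1, and (9) give the following orders.

| Body | Orientation | Minimax regret |
|---|---|---|
| Needle | Any | $\Theta(G\sqrt{T/p})$ |
| Flat | Aligned with the axes | $\Theta(G\sqrt{T/p})$ |
| Flat | At least half of all orientations | $\Theta(G\sqrt{KT/p})$ |

Bodies of comparable aspect ratio can therefore have very different regret, and the rotation in Theorem 3(b) cannot be omitted.

## 7. Conclusion

We studied online block updates in which unselected coordinates are frozen and all decisions are feasible. In the worst case, this restriction multiplies the usual bound $GD\sqrt{T/p}$ by the square root of the aspect ratio, and FBT attains that rate. On a fixed body, the long-run penalty is governed by the sharp faces of positive dimension.

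Several questions remain open. Theorem 3 is asymptotic, its two bounds in terms of $\Gamma$ differ by a factor of order $n^{7/4}$, and we do not claim that its regularizer is efficiently computable. The lower bounds use changing losses and an opponent who sees past masks, so they do not settle the case of an oblivious opponent or a single fixed loss.
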